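# Isolating Optimal Path-Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic path-matching problem of Cunningham and Geelen contains both matching and matroid intersection. From the number $n$ of vertices alone, we construct $n^{O(\log n)}$ edge-weightings with $O(\log^2 n)$-bit entries such that, in every feasible instance, one of them singles out a unique optimal solution. The graph, the matroids and the objective are arbitrary. When the matroids are given by matrices and the weights are polynomially bounded integers, it follows that an optimal basic path-matching can be found deterministically in polylogarithmic parallel time, using $n^{O(\log n)}$ processors. Another application is one explicit substitution, of quasi-polynomial size, that preserves the rank of every submatrix of the Tutte matrix of every $n$-vertex graph.

## 1 Introduction

A weighting *isolates* a family of solutions if exactly one member has maximum weight. Mulmuley, Vazirani and Vazirani [15] showed that small random weights isolate the perfect matchings of a graph, and deduced a fast randomized parallel algorithm. For bipartite graphs on $n$ vertices, Fenner, Gurjar and Thierauf [6] replaced the random choice by an explicit list of $n^{O(\log n)}$ weightings. Svensson and Tarnawski [17] treated all graphs, with a list of size $n^{O(\log^2 n)}$.

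Gurjar and Thierauf [8] found an isolating list of size $n^{O(\log n)}$ for the common bases of two matroids on $n$ elements. This puts linear matroid intersection in *quasi-NC*: it can be solved deterministically in polylogarithmic time by quasi-polynomially many processors.

Cunningham and Geelen [4] united the two underlying problems. Let $G=(V,E)$ be a simple graph with $V\subseteq\{1,\dots,n\}$, where $n\ge2$. Partition $V$ into stable sets $T_1,T_2$ and a remainder $R$, and let $M_1,M_2$ be matroids of rank $r$ on $T_1,T_2$. A *basic path-matching* $K$ has two parts. The first consists of $r$ disjoint paths that run from a basis of $M_1$, through $R$, to a basis of $M_2$. The second is a matching that covers exactly the vertices of $R$ missed by the paths.

The vector $\psi^K\in\mathbf R^E$ is $1$ on path edges, $2$ on matching edges, and $0$ elsewhere. It determines $K$, and its entries sum to $|R|+r\le n$. The *weight* of $K$ under $c\in\mathbf R^E$ is $c\psi^K$, and $\mathcal K$ is the set of basic path-matchings.

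The main algorithmic theorem of [4] is that a maximum-weight member of $\mathcal K$ can be found in polynomial time, by the ellipsoid method. Combinatorial algorithms came later, by way of even factors; see Cunningham [3], Iwata and Takazawa [11], and Takazawa [18]. All of these algorithms are sequential. Harvey [10] gave a randomized algebraic algorithm for linear matroids. Here we derandomize isolation for the full path-matching model, and obtain a deterministic parallel form of the theorem of [4].

### The isolation theorem

Our main result places no restriction on the graph, the matroids or the objective.

**Theorem 1.1** *There is an explicit list $\mathcal W_n$ of $n^{O(\log n)}$ weightings of the pairs from $\{1,\dots,n\}$, with nonnegative integer values at most $n^{O(\log n)}$, having the following property. For all $G,M_1,M_2$ with $\mathcal K\neq\emptyset$ and all $c\in\mathbf R^E$, at least half of the members of $\mathcal W_n$ isolate the basic path-matchings of maximum $c$-weight.*

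**Matching.** When $R=V$, we get the isolation theorem of [17], with $n^{O(\log n)}$ in place of $n^{O(\log^2n)}$.

**Matroid intersection.** When $R=\emptyset$ and $G$ is a perfect matching between $T_1$ and $T_2$, we get the theorem of [8], with the same bounds.

The general case is not covered by these results. Nor is it covered by the theorem of Gurjar, Thierauf and Vishnoi [9] on polytopes with totally unimodular faces. A face of the path-matching polytope can involve odd sets, $T_1$–$T_2$ cuts and rank constraints together.

### Algorithms

We count an operation in the field of the input as one step.

**Theorem 1.2** *Suppose that $M_1,M_2$ are given by matrices of full row rank over a common field, and that $c$ is integral with $|c_e|\le C$, where $C\ge1$. A deterministic parallel algorithm finds a maximum-weight basic path-matching, or reports that $\mathcal K=\emptyset$, in time $(\log nC)^{O(1)}$ with $C^{O(1)}n^{O(\log n)}$ processors.*

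In particular, the perfect path-matching problem, in which both matroids are free, is in quasi-NC. We know of no earlier deterministic algorithm of this kind. The general derandomization obtained from recent lower bounds for the permanent has a bound of the form $2^{n^{o(1)}}$, which is not quasi-polynomial; see Goel [7].

Theorem 1.2 does not replace the sequential algorithms, which do polynomial work and accept oracle matroids and binary weights. It also does not reach NC, as has now been done for bipartite matching [2].

The algorithm uses a known determinant [4], [10]. Let $A$ be the Tutte matrix of $G$, so that $a_{uv}=x_{uv}=-a_{vu}$ for each edge $uv$ with $u<v$, and all other entries are zero. Let $Z_i$ represent $M_i$, let $I_R$ be the identity matrix indexed by $R$, and put

$$H=\begin{pmatrix}Z_1&0\\0&I_R\end{pmatrix}A[T_1\cup R,\,T_2\cup R]\begin{pmatrix}Z_2&0\\0&I_R\end{pmatrix}^{T}.$$

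We write $\mathrm{conv}(\mathcal K)$ for the convex hull of the vectors $\psi^K$.

**Lemma 1.3** *The exponent vector of every monomial of $\det H$ lies in $\mathrm{conv}(\mathcal K)$, and every $\psi^K$ occurs as an exponent vector.*

**Proof:** By the Cauchy–Binet formula, $\det H$ is a combination, with nonzero coefficients, of the determinants $\det A[B_1\cup R,B_2\cup R]$, where $B_i$ ranges over the bases of $M_i$. A term of such a determinant consists of $r$ disjoint dipaths from $B_1$ to $B_2$, together with disjoint dicycles covering the rest of $R$.

Terms with an odd dicycle cancel in pairs: among the odd dicycles, reverse the one containing the least vertex. In any other term, replace each dicycle of length at least four by one or the other of its two perfect matchings. This expresses the exponent vector as an average of two vectors $\psi^K$. Finally, exactly one term has exponent vector $\psi^K$. ∎

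**Proof of Theorem 1.2 from Theorem 1.1:** We follow [15]. All $\psi^K$ have the same sum of entries, so we may add $C$ to each $c_e$ and assume that $c\ge0$. Let $L$ be one more than $n$ times the largest value occurring in $\mathcal W_n$.

For a nonnegative integral vector $u$, let $h(u)$ be the degree in $t$ of $\det H$ after the substitution $x_e=t^{u_e}$. If a unique $K$ maximizes $u\psi^K$, then $h(u)=u\psi^K$ by Lemma 1.3. The same $K$ is then the unique maximizer for $3u+\chi^e$, where $\chi^e$ is the unit vector of $e$. Hence

$$\psi^K_e=h(3u+\chi^e)-3h(u)\qquad(e\in E).$$

For all $w\in\mathcal W_n$ in parallel, take $u=Lc+w$ and compute the right-hand sides. Discard $w$ if one of the determinants is zero, or if the result is not the vector of a basic path-matching. The latter test needs only degrees, connected components and two determinants. Output a surviving solution of largest $c$-weight. If $\mathcal K\ne\emptyset$, then an optimal solution survives, by Theorem 1.1.

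The entries have degree at most $Cn^{O(\log n)}$. Berkowitz's algorithm [1] computes each determinant in $O(\log n)$ rounds of matrix multiplication, without division. This gives the stated bounds. ∎

### Polyhedra

For $S\subseteq V$, let $\delta(S)$ be the set of edges with one end in $S$, and $\gamma(S)$ the set with both ends in $S$. Write $x(D)=\sum_{e\in D}x_e$, and let $r_i$ be the rank function of $M_i$. We use the following description.

**Theorem 1.4** (Cunningham and Geelen [4]) *The polytope $\mathrm{conv}(\mathcal K)$ is defined by*

$$
\begin{aligned}
x(\delta(v))&=2&&(v\in R)&&(1)\\
x(\delta(S))&\ge r&&(T_1\subseteq S\subseteq T_1\cup R)&&(2)\\
x(\delta(S))&\ge2&&(S\subseteq R,\ |S|\text{ odd})&&(3)\\
x(\delta(S))&\le r_i(S)&&(S\subseteq T_i,\ i=1,2)&&(4)\\
x(\delta(T_i))&=r&&(i=1,2)&&(5)\\
x&\ge0.&&&&(6)
\end{aligned}
$$

Number the pairs $e$ from $\{1,\dots,n\}$ by $i(e)=1,\dots,\binom n2$. Let $p$ be the least prime above $(2n)^{72}$, and put $k=\lceil\log_2n\rceil+2$. For $a\in\{0,\dots,p-1\}$, define

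$$w^{(a)}_e=a^{i(e)}\bmod p.$$

We show that $k$ successive optimizations with these small weights reduce any face to a point.

**Theorem 1.5** *Let $F_0$ be a nonempty face of $\mathrm{conv}(\mathcal K)$. Given $a_1,\dots,a_k$, let $F_j$ be the face of $F_{j-1}$ on which $w^{(a_j)}$ is maximized. For at least half of the $p^k$ sequences, $F_k$ is a single point.*

**Proof of Theorem 1.1 from Theorem 1.5:** For each sequence $a_1,\dots,a_k$, put

$$\sum_{j=1}^k(np)^{k-j}w^{(a_j)}$$

in $\mathcal W_n$. Since $0\le w^{(a)}\psi^K<np$, this weighting compares the members of $\mathcal K$ lexicographically by $w^{(a_1)},\dots,w^{(a_k)}$. Take $F_0$ to be the face on which $c$ is maximized. ∎

Theorem 1.5 is proved in Sections 3 and 4. The scheme of passing to smaller faces while doubling a length bound comes from [6]. The treatment of rank constraints comes from [8], and the use of alternating walks that respect a laminar family comes from [17].

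The difficulty with odd sets is that two alternating walks in a face can have the same ends and the same parity, yet cross the tight odd sets differently. We identify a class of walks whose net crossings are determined by $O(\log n)$ bits, and in which every nontrivial walk splits into two others. These splittings may be very unequal. We balance them by allowing a walk to have one gap, a device familiar from parse trees; see Ruzzo [16], and van Melkebeek and Prakriya [14] for isolation in that setting. This avoids the separate rounds that [17] spends on making odd sets contractible.

## 2 Applications

### The Tutte matrix

Cunningham and Geelen showed how to compute the rank of a given submatrix of the Tutte matrix. Theorem 1.1 yields a single substitution that is correct for all submatrices of all graphs. Lokshtanov et al. [13] obtained quasi-polynomial representations of transversal matroids from [6] in a similar spirit.

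**Theorem 2.1** *One can construct, in time $n^{O(\log n)}$, polynomials $f_e\in\mathbf Z[t]$ of degree $n^{O(\log n)}$ with the following property. Over every field, and for every graph on $\{1,\dots,n\}$, the substitution $x_e=f_e(t)$ preserves the rank of every submatrix of the Tutte matrix. Over the rationals, the $f_e$ can be replaced by integers with $n^{O(\log n)}$ bits.*

**Proof:** Let $A[I,J]$ be square and nonsingular. It is the matrix $H$ for $T_1=I\setminus J$, $T_2=J\setminus I$, $R=I\cap J$ and free matroids, once the edges inside $T_1$ and inside $T_2$ are deleted. Write $\mathcal W_n=(w^1,\dots,w^N)$. By Lemma 1.3 and Theorem 1.1, for some $i$ the determinant stays nonzero under $x_e=t^{w^i_e}$.

Define

$$g_e(t,y)=\sum_{i=1}^N t^{w^i_e}\prod_{j\ne i}(y-t^j).$$

At $y=t^i$, this equals $t^{w^i_e}$ times a nonzero factor independent of $e$. The determinant is homogeneous, so it stays nonzero under $x_e=g_e(t,y)$. Let $D$ be one more than $n$ times the largest $t$-degree of a $g_e$. Setting $y=t^D$ keeps the monomials of the determinant distinct, so we may take $f_e(t)=g_e(t,t^D)$.

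Over the integers, every coefficient of a resulting minor has absolute value at most $\Gamma=n!\,(N2^N)^n$. A nonzero integer root divides the lowest nonzero coefficient. We may therefore set $t=\Gamma+1$. ∎

### Even factors

Consider a simple digraph in which every arc of an odd dicycle has a reverse arc. Let $M^+,M^-$ be matroids of equal rank on its vertices. A *basic even factor* is the arc set of a family of disjoint dipaths and even dicycles whose tails form a basis of $M^+$ and whose heads form a basis of $M^-$. This is the basis version of the problem studied in [11].

**Corollary 2.2** *For such a digraph on $n$ vertices, with the matroids given by matrices over a common field, one can find a basic even factor, or decide that none exists, deterministically in polylogarithmic time with $n^{O(\log n)}$ processors.*

**Proof:** Let $R$ be the vertex set, and replace each pair of opposite arcs by an edge. Join each $v\in R$ to new vertices $v'\in T_1$ and $v''\in T_2$. Put the dual of $M^-$ on the vertices $v'$, and the dual of $M^+$ on the vertices $v''$. Replace each remaining arc $a=(u,v)$ by coloops $a'\in T_1$, $a''\in T_2$ and edges $ua''$, $a'v$, $a'a''$.

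A basic path-matching uses either $a'a''$ or both of $ua''$ and $a'v$. Read the second choice as the arc $a$, direct the paths from $T_1$ to $T_2$, and read each matching edge as a dicycle of length two. The tails and heads then form the required bases. Any longer dicycle contains an arc with no reverse, and so is even.

Conversely, take a basic even factor. Replace each dicycle all of whose arcs have reverses by a perfect matching of its vertices. The rest translates into paths from $T_1$ to $T_2$. Now apply Theorem 1.2. ∎

### Valuated matroids

The objective need not be linear. Let $\omega_i$ be a valuation of $M_i$ in the sense of Dress and Wenzel [5]. We need only the fact that, for every $q\in\mathbf R^{T_i}$, the bases $B$ maximizing $\omega_i(B)-q(B)$ are the bases of a matroid.

**Corollary 2.3** *Theorem 1.1 remains true for the objective $c\psi^K+\omega_1(B_1)+\omega_2(B_2)$, where $B_1,B_2$ are the bases linked by $K$.*

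**Proof:** Let $\hat\omega_i$ be the least concave extension of $\omega_i$ to the base polytope, and put $d_i(x)=(x(\delta(v)):v\in T_i)$. Let $O$ be the set of maximizers over $\mathrm{conv}(\mathcal K)$ of

$$cx+\hat\omega_1(d_1(x))+\hat\omega_2(d_2(x)).$$

The terms are concave and their sum is constant on $O$, so each is affine on $O$. Hence $\hat\omega_i$ agrees on $d_i(O)$ with one of its supporting affine functions. The set on which they agree is the base polytope of a matroid $M_i'$.

By Theorem 1.4, the points of $\mathrm{conv}(\mathcal K)$ whose images lie in these two base polytopes form the path-matching polytope of $G,M_1',M_2'$. The objective is affine there, so $O$ is a face of that polytope. Thus the optimal basic path-matchings are those that maximize a linear objective for $G,M_1',M_2'$, and Theorem 1.1 applies. ∎

## 3 Walks in a face

Let $F$ be a nonempty face of $\mathrm{conv}(\mathcal K)$, and let $E(F)$ be the set of edges on which some point of $F$ is nonzero. We assume that $V\neq\emptyset$.

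An *odd set* is a set occurring in (3). If $r>0$, a *cut set* is a set occurring in (2). If $r=0$, then (2) is redundant and we admit no cut sets. Thus a cut set is never contained in $R$. An odd set, a cut set, or a subset of $T_i$ is *tight* if its inequality, respectively (3), (2) or (4), holds with equality throughout $F$.

Two vertices of $T_i$ belong to the same *class* if no tight subset of $T_i$ contains just one of them. Each vertex of $R$ is a class by itself. No edge has both ends in one class, and every odd set or cut set is a union of classes.

**Lemma 3.1** *For each class $C$, the value $x(\delta(C))$ is constant on $F$.*

**Proof:** For classes in $R$, this is (1). On subsets of the stable set $T_i$, the function $x(\delta(\cdot))$ is additive and $r_i$ is submodular. So the tight subsets are closed under union and intersection, and they include $\emptyset$ and $T_i$.

Given $v\in T_i$, let $S$ be the least tight set containing $v$, and let $U$ be the union of the tight subsets of $S$ that avoid $v$. The class of $v$ is $S\setminus U$, and its value is $r_i(S)-r_i(U)$. ∎

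Two sets *cross* if they intersect and neither contains the other. A *frame* for $F$ is a maximal family $\mathcal L$ of tight odd sets and tight cut sets, no two of which cross. It has fewer than $2n$ members and includes all singletons of $R$. Fix a frame. A vector $z$ is *parallel* to $F$ if $wz=0$ whenever $wx$ is constant on $F$.

**Lemma 3.2** *Suppose that $z$ vanishes outside $E(F)$, and that $z(\delta(S))=0$ whenever $S$ is a class or a member of $\mathcal L$. Then $z$ is parallel to $F$.*

**Proof:** We first show that $z(\delta(U))=0$ for every tight odd set or cut set $U$. The argument is standard uncrossing, as in [12]. Choose a counterexample $U$ crossing as few members of $\mathcal L$ as possible. By maximality of $\mathcal L$, it crosses some $S\in\mathcal L$.

If both are cut sets, or if $|S\cap U|$ is odd, put $U_1=S\cap U$ and $U_2=S\cup U$, and let $D$ be the set of edges between $S\setminus U$ and $U\setminus S$. Otherwise put $U_1=S\setminus U$ and $U_2=U\setminus S$, and let $D$ be the set of edges between $S\cap U$ and $V\setminus(S\cup U)$. In both cases the pair $U_1,U_2$ has as many odd sets, and as many cut sets, as the pair $S,U$. For all $x\in\mathbf R^E$,

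$$x(\delta(S))+x(\delta(U))=x(\delta(U_1))+x(\delta(U_2))+2x(D).\qquad(7)$$

It follows that $U_1,U_2$ are tight and that $D\cap E(F)=\emptyset$.

A member $Z$ of $\mathcal L$ that crosses $U_1$ or $U_2$ also crosses $U$, as one checks in the three cases $Z\subseteq S$, $Z\supseteq S$ and $Z\cap S=\emptyset$. Moreover, $S$ crosses neither $U_1$ nor $U_2$. So neither is a counterexample, and (7) applied to $z$ gives $z(\delta(U))=0$, a contradiction.

Tight subsets of $T_i$ are unions of classes. Hence $z$ satisfies the homogeneous form of every constraint that holds with equality throughout $F$. For $x$ in the relative interior of $F$ and small $\varepsilon$, both points $x\pm\varepsilon z$ therefore lie in the polytope, and so in $F$. ∎

### Segments and tours

A *walk* $W$ of length $\ell\ge0$ consists of:

- classes $C_0,\dots,C_\ell$, called its *stops*;
- edges $e_1,\dots,e_\ell\in E(F)$, called its *steps*, where $e_i$ joins $C_{i-1}$ to $C_i$;
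- alternating signs $\sigma_0,\dots,\sigma_{\ell+1}\in\{1,-1\}$, where $\sigma_i$ is the sign of step $e_i$.

Stops and steps may repeat. The signs $\sigma_0,\sigma_{\ell+1}$ belong to imaginary steps before and after the walk. The *vector* of $W$ is $z^W=\sum_{i=1}^\ell\sigma_i\chi^{e_i}$. A *run* in a set $S$ is a maximal sequence of consecutive stops contained in $S$.

A walk is a *segment* if it satisfies the following conditions.

**(S1)** For each cut set $S\in\mathcal L$, every step leaving $S$ is positive and every step entering $S$ is negative.

**(S2)** For each odd set $S\in\mathcal L$ that does not contain all the stops, every run in $S$ has an odd number of stops.

A *tour* is a cyclic sequence of stops and steps, of positive even length and with alternating signs, that satisfies the same two conditions. Its runs are read cyclically, and its vector is defined in the same way.

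The *type* of a segment records $C_0$, $C_\ell$, $\sigma_0$, $\sigma_{\ell+1}$, and the least odd member of $\mathcal L$ containing all its stops, if there is one. There are at most $8n^3$ types.

**Lemma 3.3** *If segments $W,W'$ have the same type, then $z^W-z^{W'}$ is parallel to $F$. The vector of a tour is parallel to $F$.*

**Proof:** If $S\in\mathcal L$ is a cut set, then (S1) gives

$$z^W(\delta(S))=[C_0\subseteq S]-[C_\ell\subseteq S],$$

where brackets denote truth values. If $S\in\mathcal L$ is an odd set containing all the stops, then $z^W(\delta(S))=0$. The type determines which odd sets these are.

Let $S$ be any other odd member of $\mathcal L$, or a class. Every run in $S$ has odd size, so the steps entering and leaving it have opposite signs. The contributions cancel, apart from the missing imaginary steps, and

$$z^W(\delta(S))=-\sigma_0[C_0\subseteq S]-\sigma_{\ell+1}[C_\ell\subseteq S].$$

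Thus the type determines $z^W(\delta(S))$ in all cases. For a tour there are no end terms, and all these values are zero. Apply Lemma 3.2. ∎

To *split* a segment is to delete a step so that both remaining walks, with their inherited signs, are segments.

**Lemma 3.4** *Every segment of positive length can be split. Every tour has a step whose deletion leaves a segment.*

**Proof:** Call an odd member of $\mathcal L$ *proper* if it does not contain all the stops. We find a step whose ends do not lie together in a proper set.

If some stop lies in no proper set, take a step next to it. Otherwise take a maximal proper set $S$ containing a stop, and a step with exactly one end in $S$. An odd member containing both its ends strictly contains $S$, and so is not proper.

Deleting this step divides no run in a proper set. A set that is not proper contains all stops of each remaining walk. So (S2) is inherited, and clearly (S1) is too. ∎

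### Existence of a tour

The next lemma is the one that uses the structure of path-matchings most fully.

**Lemma 3.5** *If $F$ is not a single point, then there is a tour of length at most $2n$ whose vector is nonzero.*

**Proof:** Call the maximal odd members of $\mathcal L$ *blocks*. They partition $R$, and each cut set in $\mathcal L$ contains or avoids each block.

Orient every $K\in\mathcal K$ by directing its paths from $T_1$ to $T_2$ and replacing each matching edge by two opposite arcs. Suppose that $\psi^K\in F$. Each block $S$ has $\psi^K(\delta(S))=2$, so exactly one arc of $K$ enters it and exactly one leaves it. If $U\in\mathcal L$ is a cut set, then each of the $r$ paths leaves $U$, and $\psi^K(\delta(U))=r$. So no arc of $K$ enters $U$.

For a block $S$ and $e\in\delta(S)$, an *$e$-cover* of $S$ is a matching $N\subseteq E(F)$ such that $e\in N\subseteq\gamma(S)\cup\{e\}$, every vertex of $S$ is covered by $N$, and $|N\cap\delta(U)|=1$ for every member $U\subseteq S$ of $\mathcal L$.

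**Claim 1** *Let $\psi^K\in F$, and let $e,f$ be the edges by which $K$ enters and leaves a block $S$. On $\gamma(S)\cup\delta(S)$, the vector $\psi^K$ is the sum of the incidence vectors of an $e$-cover and an $f$-cover.*

If $e=f$ is a matching edge, then no path meets $S$. Take both covers to consist of the matching edges that meet $S$.

Otherwise a single path passes once through $S$, and the other vertices of $S$ are matched among themselves. The path therefore has an odd number of vertices in $S$. Assign its edges from $e$ to $f$ alternately to two sets, and add to both the matching edges inside $S$. One set contains $e$, the other contains $f$, and each is a matching covering $S$.

In either case, each matching has an odd number of edges in $\delta(U)$ for every member $U\subseteq S$ of $\mathcal L$. The two numbers sum to $2$, so both are $1$. This proves Claim 1.

**Claim 2** *If a block $S$ has an $e$-cover and an $f$-cover, then there is a path $Q$ in $E(F)\cap\gamma(S)$, of even length, from the end of $e$ in $S$ to the end of $f$ in $S$, such that every run of the walk $e,Q,f$ in a member $U\subseteq S$ of $\mathcal L$ has odd size.*

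Let $N,N'$ be the covers, and let $u,v$ be the two ends in $S$. Within $S$, the matching $N-e$ misses only $u$, and $N'-f$ misses only $v$. Let $Q$ be the path from $u$ to $v$ in their symmetric difference; it is trivial if $u=v$.

The steps of $e,Q,f$ come alternately from $N$ and $N'$, and each matching supplies at most one step in $\delta(U)$. So a run in $U$ is entered by a step from one matching and left by a step from the other. It therefore has odd size. This proves Claim 2.

Now choose distinct $K,K'$ whose vectors lie in $F$.

**Case 1:** *$\psi^K$ and $\psi^{K'}$ agree on every edge that is not inside a block.*

They differ inside some block $S$, and they agree on $\delta(S)$. By Claim 1, there is an edge $e$ for which $S$ has two different $e$-covers. Their symmetric difference contains an alternating cycle inside $S$. Give its edges alternating signs.

No step crosses a cut set of $\mathcal L$, so (S1) holds. An odd member $U$ that meets the cycle without containing it lies inside $S$, and each cover has just one edge in $\delta(U)$. So (S2) holds, as in Claim 2. This cycle is the required tour.

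**Case 2:** *They differ on an edge that is not inside a block.*

Build a bipartite digraph with an *out-node* and an *in-node* for each block, an out-node for each class in $T_1$, and an in-node for each class in $T_2$. For each arc $(u,v)$ of $K$ that is not inside a block, insert a positive arc from the out-node of $u$ to the in-node of $v$. For each such arc $(u,v)$ of $K'$, insert a negative arc from the in-node of $v$ to the out-node of $u$.

Every node has equal in-degree and out-degree. For blocks both degrees are $1$, and for classes this is Lemma 3.1. So the arcs can be partitioned into dicycles, along which the signs alternate. The signed edge vectors of these dicycles sum to $\psi^K-\psi^{K'}$ on the edges not inside blocks. Choose a dicycle whose vector is nonzero.

Wherever it passes through a node of a block, arriving by an edge $e$ and departing by an edge $f$, insert the path $Q$ of Claim 2. The necessary covers exist by Claim 1. Since $Q$ has even length, the signs extend alternately, and the resulting closed walk satisfies (S2).

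Outside the blocks, positive steps follow arcs of $K$ and negative steps oppose arcs of $K'$. No such arc enters a cut set of $\mathcal L$, and the inserted steps cross no such cut set. Hence (S1) holds.

The vector is still nonzero, because the inserted steps lie inside blocks. Each block is visited at most twice and each class in $T_1\cup T_2$ at most once, so the length is at most $2n$. ∎

## 4 Reducing a face to a point

A *piece* is a pair $(W,W')$ of segments in which $W'$ is obtained from $W$ by a possibly empty sequence of splits, one part being kept each time. Its *size* is $|W|-|W'|$, where bars denote length, and its *vector* is $z^W-z^{W'}$. By Lemma 3.4, every segment can be reduced to a single stop. We may therefore regard a segment as a piece with the same vector, whose size is its length.

**Lemma 4.1** *The vector of a piece of size $\ell\ge1$ is a sum of at most five vectors of pieces of size at most $\ell/2$, and at most two vectors $\pm\chi^e$.*

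**Proof:** Let $W=W_0,W_1,\dots,W_q=W'$ be the successive parts kept. Take the last $i$ with $|W_0|-|W_i|\le\ell/2$; then $i<q$. The piece is made up of $(W_0,W_i)$, the step deleted from $W_i$, the part $Z$ discarded at that split, and $(W_{i+1},W_q)$. The first and last of these have size at most $\ell/2$, and $|Z|<\ell$.

If $|Z|=0$, we are done. Otherwise split $Z=Z_0$ repeatedly down to a single stop, always keeping a longer part. Take the last $j$ with $|Z_0|-|Z_j|\le|Z|/2$. Then $Z$ is made up of $(Z_0,Z_j)$, one step, the segment $Z_{j+1}$, and a discarded segment no longer than $Z_{j+1}$. Since $|Z_{j+1}|<|Z|/2$, all three pieces have size at most $\ell/2$. ∎

Let $X_j(F,\mathcal L)$ be the set of vectors of pieces of size less than $2^j$. It contains $0$, and $X_0(F,\mathcal L)=\{0\}$. For a set $X$ of vectors, let $X^+$ consist of all sums of five members of $X$ and two members of $\{0\}\cup\{\pm\chi^e:e\in E\}$. Then $|X^+|\le n^4|X|^5$, and Lemma 4.1 gives

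$$X_{j+1}(F,\mathcal L)\subseteq X_j(F,\mathcal L)^+.\qquad(8)$$

**Lemma 4.2** *Let $F'$ be a nonempty face of $F$. Then $\mathcal L$ extends to a frame $\mathcal L'$ for $F'$, and $X_j(F',\mathcal L')\subseteq X_j(F,\mathcal L)$ for all $j$.*

**Proof:** Every set that is tight for $F$ is tight for $F'$. So $\mathcal L$ extends to a frame for $F'$, and each class of $F'$ lies in a class of $F$. Also $E(F')\subseteq E(F)$.

Take a segment for $(F',\mathcal L')$, and replace each stop by the class of $F$ containing it. The steps and signs are unchanged, and (S1) and (S2) still hold for the members of $\mathcal L$. So segments go to segments, splits to splits, and pieces to pieces with the same size and vector. ∎

**Proof of Theorem 1.5:** Choose a frame $\mathcal L_0$ for $F_0$. Each time a face $F_j$ is obtained, extend $\mathcal L_{j-1}$ to a frame $\mathcal L_j$ for it. Put

$$Y_j=X_j(F_j,\mathcal L_j),\qquad B=(8n^3)^2.$$

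Call $a_j$ *good* if $w^{(a_j)}$ takes distinct values on distinct members of $Y_{j-1}^+$. The set $Y_{j-1}^+$ is fixed before $a_j$ is chosen.

**Claim 1** *If $a_j$ is good, then $|Y_j|\le B$.*

By Lemma 4.2 and (8), we have $Y_j\subseteq Y_{j-1}^+$. So $w^{(a_j)}$ is injective on $Y_j$. On the other hand, $w^{(a_j)}$ is constant on $F_j$. By Lemma 3.3, the weight of a piece for $(F_j,\mathcal L_j)$ then depends only on the types of its two segments. There are at most $B$ pairs of types, which proves Claim 1.

**Claim 2** *If $j\le k$ and $|Y_{j-1}|\le B$, then at most $(2n)^{70}$ values of $a_j$ fail to be good.*

We have $|Y_{j-1}^+|\le n^4B^5\le(2n)^{34}$. The entries of its members have absolute value less than $5\cdot2^{k-1}<20n$. So the difference $z$ of two distinct members is nonzero modulo $p$.

If $w^{(a)}z=0$, then $a$ is a root modulo $p$ of the nonzero polynomial $\sum_ez_et^{i(e)}$, whose degree is less than $n^2$. There are at most $(2n)^{68}$ differences, and Claim 2 follows.

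Initially $|Y_0|=1$. By the two claims, the fraction of sequences in which some $a_j$ is not good is at most

$$k(2n)^{70}/p\le k/(2n)^2\le1/2.$$

Suppose that all the $a_j$ are good and that $F_k$ is not a single point. Lemma 3.5 gives a tour for $(F_k,\mathcal L_k)$, of length at most $2n$, with vector $z\ne0$. By Lemma 3.4, $z$ is the sum of a vector $\pm\chi^e$ and the vector of a segment of length less than $2n\le2^{k-1}$. Lemma 4.2 then shows that $z\in Y_{k-1}^+$.

We also have $0\in Y_{k-1}^+$, and Lemma 3.3 gives $w^{(a_k)}z=0$. This contradicts the goodness of $a_k$. ∎
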